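# When Neurons Do Not Pair Up: Spurious Minima of ReLU Autoencoders under Any Polynomial Over-Parameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a one-hidden-layer ReLU network whose two layers are trained to represent a linear map of a Gaussian input in $\mathbb R^r$. The basic example is an autoencoder, whose target is the identity. Zero loss is attained by $2r$ neurons in antipodal pairs, and experiments suggest that gradient descent finds such pairs. We prove that the landscape is nevertheless not benign, and that no polynomial over-parameterization makes it so. For every large $r$, the population loss of the autoencoder has spurious local minima at a width within a factor $1+o(1)$ of any prescribed value between $2r$ and $r^{c\log r/\log\log r}$. For infinitely many $r$ these minima are non-degenerate up to the symmetries of the loss, and all their neurons are active and nearly orthogonal. For some targets of bounded condition number, non-degenerate spurious minima already occur at width exactly $2r$. Gradient descent converges to such minima at a linear rate from an open set of initial directions, however small the initialization. The construction uses spherical codes from Hermitian dual polar graphs, and the main step is a rigidity estimate for their vanishing odd moments.

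## 1 Introduction

### 1.1 Motivation

Baldi and Hornik [1] proved that every local minimum of a linear autoencoder is global. It is natural to ask whether this survives a ReLU in the hidden layer. Representation is not an obstacle: since $t=\mathrm{ReLU}(t)-\mathrm{ReLU}(-t)$, a linear map of rank $r$ is computed exactly by $r$ antipodal pairs of neurons.

Tinaz, Xie and Soltanolkotabi [2] settled the case of one output and two neurons with output weights of opposite sign. There, every suboptimal stationary point is degenerate and has parallel neurons, and gradient descent (GD) from a small initialization avoids these points. For $r$ outputs and $2r$ neurons, their experiments show the neurons sorting themselves into antipodal pairs. At infinite width, the training dynamics on a linear target reduce to those of a linear network [3]. Both extremes look benign, which leads to the following question.

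> *Does the Baldi–Hornik theorem hold for ReLU networks that are wide enough to represent the target, at least after polynomial over-parameterization?*

The answer is no. Our contributions are as follows.

- We construct spurious local minima for the identity target in every large dimension and at every scale of width, from $2r+O(1)$ up to $r^{c\log r/\log\log r}$. At polynomial widths $k\ge 3r$ their loss is of order $r^2/k$.
- We give non-degenerate examples of super-polynomial width. They contain no dead or duplicated neurons, are surrounded by a loss barrier, and persist for the empirical loss.
- We show that pairing can fail at exact parameterization $k=2r$, for targets of bounded condition number, with a constant relative error.
- We prove that GD on both layers converges to spurious minima with a positive probability that does not depend on the scale of the initialization.

### 1.2 Problem Formulation

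**Data Model.** The input is $x\sim\mathcal N(0,I_r)$ and the label is $Ax$, where $A\in\mathbb R^{r\times r}$. The autoencoder is the case $A=I_r$.

**Network Model.** The predictor is $f(x)=\sum_{i=1}^k v_i\,\mathrm{ReLU}(w_i^Tx)$ with $v_i,w_i\in\mathbb R^r$. We write $\theta=(v_i,w_i)_{i\le k}$. The two layers are trained freely, without weight tying.

**Training Loss.** We consider
$$\mathcal L(\theta)=\tfrac12\,\mathbb E\|f(x)-Ax\|^2 .$$
For $k\ge2r$ its minimum is zero, so any local minimum with positive loss is spurious.

Throughout, $c,C,C_0$ and the constants implied by $O(\cdot)$ and $\asymp$ are positive and absolute. The values of $c$ and $C$ may change between occurrences.

## 2 Landscape Analysis: What can stop the neurons from pairing?

The loss is unchanged by rescaling a neuron, $(v_i,w_i)\mapsto(v_i/\lambda,\lambda w_i)$ with $\lambda>0$. It is also unchanged by applying to all weights an orthogonal map that commutes with $A$. Minima are therefore never isolated, and we use the following Morse–Bott condition.

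**Definition.** A point $\theta^\circ$ is a *stable minimum* if $\mathcal L$ is $C^2$ near it, it lies on a smooth manifold $\mathcal M$ of stationary points, and $\nabla^2\mathcal L(\theta^\circ)$ is positive definite on a complement of the tangent space of $\mathcal M$. It is *non-degenerate* if $\mathcal M$ is locally the orbit of $\theta^\circ$ under the symmetries above.

Stable minima are local minima (Appendix A.2). For an integer $n\ge2$ and a prime power $q$, put
$$d=\frac{q\,(q^{2n-1}+1)}{q+1},\qquad N=\prod_{l=1}^{n}(1+q^{2l-1}),\qquad \alpha=\frac Nd .$$
For $q\ge4$,
$$\tfrac12q^{2n-1}\le d\le q^{2n-1},\qquad q^{(n-1)^2}\le\alpha\le2q^{(n-1)^2},\qquad N\ge d^{\,n/2}.\tag{1}$$

**Theorem 1 (Unpaired minima).** *There is $C_0$ with the following property. For every $n\ge2$ and every prime power $q\ge C_0n^3$, there is $\varepsilon\asymp n^{-3/2}/\alpha$ such that for all integers $\ell\ge1$ and $r\ge\ell d$:*

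*(I) For $A=I_r$ and $k=\ell N+2(r-\ell d)$, there is a stable minimum with $2\mathcal L=\ell d\varepsilon$. It is non-degenerate if $r=\ell d$.*

*(II) For $A=\mathrm{diag}(I_{\ell d},\varepsilon I_{r-\ell d})$ and $k=\ell N$, there is a non-degenerate minimum with $2\mathcal L=\ell d\varepsilon+(r-\ell d)\varepsilon^2$.*

*In both cases $v_i=w_i\neq0$ and $Aw_i=w_i$ for all $i$. Moreover, $\ell N$ of the neurons have cosine at most $1/q$ in absolute value with every other neuron.*

**Corollary 2 (Non-degenerate spurious minima).** *Each of the following admits a non-degenerate spurious minimum for infinitely many $r$.*

1. *The identity target, at a width $k\ge r^{c\log r/\log\log r}$.*
2. *The identity target, at a fixed and arbitrarily large ratio $k/r$, with loss proportional to $r$.*
3. *A target of condition number at most $C$, at width $k=2r$, with loss at least $c\|A\|_F^2$.*

*In each case a spurious local minimum persists for all sufficiently close targets. Almost surely, one also persists for the empirical loss at all sufficiently large sample sizes.*

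Both results are proved in Appendix C.

## 3 Main Result: Traps for Gradient Descent at Every Scale of Width

**Theorem 3 (Failure of global convergence).** *There are constants $c,C,r_0$ with the following property. Let $A=I_r$ with $r\ge r_0$, and let*
$$2r\le K\le r^{\,c\log r/\log\log r}.$$
*Then there is a width $k$ with $K<k\le(1+C/\sqrt r)K$ for which the following hold.*

1. *The loss has a stable spurious minimum $\theta^\circ$ with*
$$\mathcal L(\theta^\circ)\ \ge\ c\Big(1-\frac{2r}{k}\Big)\frac{r^2}{k}\Big(\frac{\log r}{\log k}\Big)^{3/2}.$$
2. *There are an open ball $\mathcal B$ and numbers $\mu_0,\gamma,\kappa>0$, depending on $r$ and $k$, such that for all $\mu\in(0,\mu_0]$, $\sigma\in(0,1]$ and $\theta^{(0)}\in\sigma\mathcal B$, the iterates*
$$\theta^{(\tau+1)}=\theta^{(\tau)}-\mu\nabla\mathcal L(\theta^{(\tau)})$$
*converge to a local minimum of value $\mathcal L(\theta^\circ)$. For some $T\le1+\kappa\mu^{-1}\ln(1/\sigma)$ and all $\tau\ge T$,*
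$$0\le\mathcal L(\theta^{(\tau)})-\mathcal L(\theta^\circ)\le(1-\gamma\mu/2)^{\tau-T}\big(\mathcal L(\theta^{(T)})-\mathcal L(\theta^\circ)\big).$$

*For $K=2r$ one can take $k\le2r+C$. Part 2 also holds for every minimum in Theorem 1.*

The trajectory has the features of the successful one in [2]: a burn-in that is logarithmic in the initialization scale, followed by linear convergence. Here, however, the limit is suboptimal. If $\theta^{(0)}$ is $\sigma$ times a standard Gaussian vector, the failure probability is bounded below independently of $\sigma$ and $\mu$. The landscape statements also hold with a trainable output bias (Appendix A.1).

Our lower bound on the failure probability is very small, and we make no claim about typical initializations. We also leave open the identity target at width exactly $2r$, which is the isotropic case tested in [2].

## 4 Related Work

**Autoencoders and linear targets.** Besides [1–3], Nguyen [4] analyzes weight-tied ReLU autoencoders in the mean-field regime. Shevchenko et al. [5] treat odd activations. They prove convergence of gradient methods when $k\le r$, and show that tied, nearly tight frames are asymptotically optimal when $k>r$. Our minima are also built from tied tight frames, but for ReLU they are suboptimal. For affine targets in one dimension, Cheridito et al. [6] show that non-global minima arise only from dead neurons. Theorem 1 shows that this description fails for vector-valued targets in high dimension.

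**Spurious minima with Gaussian inputs.** Safran and Shamir [7] gave a computer-assisted proof of spurious minima for scalar-output teachers, and observed that a few extra neurons make them much rarer. Safran et al. [8] and Arjevani and Field [9] explain how added neurons destabilize such minima. The use of symmetry to locate stationary points and study their Hessians is central to [9].

The closest result we know is that of Zimmermann et al. [10]. For a scalar three-neuron teacher in the plane, they obtain a spurious minimum at every width $k\ge3$, which is strict at $k=3$ and flat for $k>3$. Producing flat minima from coinciding neurons goes back to Fukumizu and Amari [11]. Our mechanism is different: the target is linear, all neurons are distinct, and the examples of Corollary 2 remain non-degenerate at super-polynomial over-parameterization.

**Spherical codes.** The configurations we use are classical [12], and their design properties have been studied in [13, 14]. Their moment identities follow directly from known parameters. For $n=2$ they are the isotropic-subspace codes that Cohn and Kumar [15] proved universally optimal. That theorem concerns absolutely monotonic potentials and does not apply to our loss, for which antipodal pairs do strictly better. Our contribution is the rigidity estimate and its use to control the Hessian in both layers.

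## 5 Overview and Key Ideas of the Proof

A ReLU network is a linear map plus an even function, and the even function is pure error. Antipodal pairs cancel all of its Hermite components. We use configurations that cancel the components of degree below $2n$ and leave the others almost untouched. To second order, moving away from such a configuration restores a low-degree component, and this costs more than can be gained in high degree.

### 5.1 Notation

Replace $(v_i,w_i)$ by the *normalized coordinates* $u_i=\frac12\|w_i\|v_i$ and $w_i/\|w_i\|$. From now on $w_i$ denotes the unit vector, except when we discuss GD. Appendix A.1 gives
$$2\mathcal L=\Phi+\frac2\pi\Big\|\sum_iu_i\Big\|^2,\qquad \Phi=\|X-A\|^2+\Psi,\qquad X=\sum_iu_iw_i^T,\tag{2}$$
$$\Psi=\sum_{i,j}\langle u_i,u_j\rangle\,\psi(\langle w_i,w_j\rangle)=\sum_{m}a_m\Big\|\sum_iu_i\otimes w_i^{\otimes m}\Big\|^2 .\tag{3}$$
Here $\psi(t)=\sum_ma_mt^m$, sums involving $a_m$ run over even $m\ge2$, $a_2=1/\pi$, and $a_m\asymp m^{-5/2}$. Norms of matrices and tensors are Frobenius norms unless stated otherwise.

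### 5.2 A code with vanishing odd moments

**Lemma 4 (The code).** *For $n\ge2$ and prime powers $q\ge C_0$, there are unit vectors $w_1,\dots,w_N\in\mathbb R^d$ whose Gram matrix $G=(t_{ij})$ has the following properties.*

*(a) We have $\sum_jw_jw_j^T=\alpha I$, and $|t_{ij}|\le1/q$ for $i\ne j$. For every function $\varphi$,*
$$\sum_j\varphi(t_{ij})w_j=\Big(\sum_j\varphi(t_{ij})t_{ij}\Big)w_i,$$
*and the scalar does not depend on $i$.*

*(b) For odd $m\le2n-1$ we have $\sum_jw_j^{\otimes m}=0$. Also $\sum_{j\ne i}|t_{ij}|^{2n}=O(1/q)$.*

*(c) For every $i$ and every vector $\xi$,*
$$\sum_{j\ne i}|t_{ij}|^{2n-1}\langle\xi,w_j\rangle^2=O(\|\xi\|^2/q),\qquad \sum_{j\ne i}|t_{ij}|^{2n-3}\langle\xi,w_j\rangle^2=O(\|\xi\|^2).$$
*If $\xi\perp w_i$, the second sum is $O(\|\xi\|^2/q)$.*

*(d) The orthogonal complement of the all-ones vector and the range of $G$ is invariant under the entrywise power $G^{\circ(2n-2)}$. The eigenvalues on this subspace lie in $[1/2,2]$.*

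The proof is in Appendix B.1.

### 5.3 The candidate minimum

Place $\ell$ copies of the code in orthogonal $d$-dimensional subspaces spanning $H=\mathbb R^{\ell d}\subseteq\mathbb R^r$. Let $W\in\mathbb R^{\ell N\times r}$ have these vectors as rows, so that $W^TW=\alpha\Pi_H$. Define
$$s=\sum_jt_{ij}\psi(t_{ij}),\qquad s_0=\sum_{m\ge2n}a_m,\qquad \nu=\frac1{\alpha+s},\qquad \varepsilon=\nu s=1-\nu\alpha .$$
By Lemma 4(b), the terms of degree $m<2n$ contribute nothing to $s$, and
$$s=s_0\,(1+O(1/q))\asymp n^{-3/2}.\tag{4}$$

Give the code neurons the output weights $u_i=\nu w_i$. In Case (II) there are no other neurons. In Case (I), take an orthonormal basis $(e_j)$ of $H^\perp$ and add the pairs $w_{\pm j}=\pm e_j$, $u_{\pm j}=\pm e_j/2$. The residual $R=A-X$ is then
$$R=\varepsilon\Pi_H\ \text{ in Case (I)},\qquad R=\varepsilon I_r\ \text{ in Case (II)}.$$

Write $\mathrm{unit}(x)=x/\|x\|$. Every tangent direction is represented by exactly one curve of the form
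$$w_i(\eta)=\mathrm{unit}(w_i+\eta y_i),\qquad u_i(\eta)=\nu\big(w_i(\eta)+\eta z_i\big),$$
$$w_{\pm j}(\eta)=\mathrm{unit}\big(\pm e_j+\eta(\zeta_j\pm\omega_j)\big),\qquad u_{\pm j}(\eta)=\pm e_j/2+\eta(g_j\pm f_j).\tag{5}$$
All vectors here lie in $\mathbb R^r$, with $y_i\perp w_i$ and $\zeta_j,\omega_j\perp e_j$. Let $Y$, $Z$ and $P=Y+Z$ have rows $y_i$, $z_i$ and $p_i$. The matrix $Z$ measures the departure from tied weights.

### 5.4 Rigidity

Over the code neurons, define
$$\dot T_m=\frac{d}{d\eta}\Big|_{\eta=0}\ \nu^{-1}\sum_iu_i(\eta)\otimes w_i(\eta)^{\otimes m}.$$
Let $\Pi_W=WW^T/\alpha$ be the projector onto the column space of $W$. The next lemma shows that the low moments detect every perturbation that is not close to a linear deformation of the code.

**Lemma 5 (Rigidity).**
$$\|(I-\Pi_W)P\|^2\le C\big(\|\dot T_2\|^2+\|\dot T_{2n-2}\|^2\big)+\frac{Cn^2}{q}\|Y\|^2 .$$

The proof is in Appendix B.2.

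### 5.5 Positivity of the Hessian

To remove the flat directions, let $\mathcal S$ be the space of directions (5) for which $W^TY\Pi_H$ is symmetric and all $\omega_j$ vanish.

**Lemma 6 (Second variation).** *If $q\ge C_0n^3$, the candidate is a stationary point of $\Phi$, and the Hessian of $\Phi$ is positive definite on $\mathcal S$.*

The proof is in Appendix B.3.

### 5.6 From small initialization to the minimum

**Lemma 7 (Attraction).** *Let $A$ be symmetric with operator norm one. Let $\theta^\circ$ be a stable minimum whose original weights satisfy $v_i=w_i=Aw_i$ for all $i$. Then part 2 of Theorem 3 holds for $\theta^\circ$.*

The ray through $\theta^\circ$ is invariant under GD. While the weights grow along it, the relative deviation from the ray increases by only a bounded factor. The proof is in Appendix B.4.

## A Useful Calculations

### A.1 Population loss

In normalized coordinates, $f(x)=Xx+\sum_iu_i|w_i^Tx|$. Odd and even functions are orthogonal. For unit vectors $w,w'$ with cosine $t$, the standard Gaussian identity is
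$$\mathbb E\,|w^Tx|\,|w'^Tx|=\tfrac2\pi\big(\sqrt{1-t^2}+t\arcsin t\big)=:\tfrac2\pi+\psi(t).$$
This gives (2) and (3). Since $\psi''(t)=\frac2\pi(1-t^2)^{-1/2}$,
$$a_{2j+2}=\frac2\pi\binom{2j}{j}\frac{4^{-j}}{(2j+1)(2j+2)}\asymp(j+1)^{-5/2}.$$

The kernel is smooth for $|t|<1$. In terms of the angle $\vartheta$ it equals $\cos\vartheta+\frac2\pi(\sin\vartheta-\vartheta\cos\vartheta)$. Near $w=w'$, the last term is $\|w-w'\|^3$ times an analytic function of $\|w-w'\|^2$, so it is $C^2$. The case $w=-w'$ follows by evenness. Hence $\mathcal L$ is $C^2$ wherever all hidden weights are nonzero.

With an output bias $b$, the last term of $2\mathcal L$ in (2) becomes $\|b+\sqrt{2/\pi}\sum_iu_i\|^2$. We prove stability for $\Phi$ at points where $\sum_iu_i=0$, so it holds both without the bias and with it, at $b=0$.

### A.2 Behavior near a stable minimum

Near a stable minimum, the inverse function theorem lets us write $\theta=\theta'+e$, with $\theta'\in\mathcal M$ and $e$ in the given complement. The loss is locally constant on $\mathcal M$, and $\nabla\mathcal L(\theta')=0$. By Taylor's theorem and continuity of the Hessian, both $\mathcal L(\theta)-\mathcal L(\theta^\circ)$ and $\langle\nabla\mathcal L(\theta),e\rangle$ lie between positive multiples of $\|e\|^2$. Thus, for some $\gamma>0$ and all $\theta$ near $\theta^\circ$,
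$$\gamma\,\mathrm{dist}(\theta,\mathcal M)^2\le\mathcal L(\theta)-\mathcal L(\theta^\circ)\le\gamma^{-1}\|\nabla\mathcal L(\theta)\|^2.\tag{6}$$

## B Proof of Key Lemmas

### B.1 Properties of the code (Lemma 4)

The vertices of the Hermitian dual polar graph are the $n$-dimensional totally isotropic subspaces for a non-degenerate Hermitian form on $\mathbb F_{q^2}^{2n}$. Two vertices are adjacent if they meet in dimension $n-1$. Write $[h]=(q^{2h}-1)/(q^2-1)$. We use the following facts from [12, §9.4]. The graph is distance-regular of diameter $n$, with intersection numbers and eigenvalues
$$b_h=q^{2h+1}[n-h],\qquad c_h=[h],\qquad \lambda_h=q[n-h]-[h]\qquad(0\le h\le n).$$

Consequently, the number of vertices at distance $h$ from a given vertex is
$$k_h=q^{h^2}\binom nh_{q^2}\le2q^{2nh-h^2}.$$
The Gaussian binomial theorem gives
$$\sum_{h=0}^nk_hz^h=\prod_{l=1}^n(1+q^{2l-1}z).\tag{7}$$
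In particular there are $N$ vertices. Let $D_h$ be the distance-$h$ matrix, which is a polynomial in $D_1$.

**Part (a).** Put $t_h=(-q)^{-h}$. Since $b_0-b_h-c_h=(q-1)[h]$, we have
$$c_ht_{h-1}+(q-1)[h]\,t_h+b_ht_{h+1}=-[n]\,t_h .$$
So $G=\sum_ht_hD_h$ satisfies $D_1G=\lambda_nG$. Being a polynomial in $D_1$, it is a multiple of the projector onto the $\lambda_n$-eigenspace. Comparing the diagonals of $G^2$ and $G$ shows that the multiple is $\sum_hk_ht_h^2$, which equals $\alpha$ by (7).

Thus $G$ is the Gram matrix of $N$ unit vectors in dimension $N/\alpha=d$, and $\sum_jw_jw_j^T=\alpha I$. Any matrix $(\varphi(t_{ij}))$ is a polynomial in $D_1$, so it acts by a scalar on the range of $G$. Taking an inner product with $w_i$ identifies this scalar.

**Part (b).** By (7),
$$\sum_jt_{ij}^m=\prod_{l=1}^n\big(1+(-1)^mq^{2l-1-m}\big),\qquad \sum_j|t_{ij}|^m=\prod_{l=1}^n\big(1+q^{2l-1-m}\big).$$
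The first product vanishes for odd $m\le2n-1$, and $\|\sum_jw_j^{\otimes m}\|^2=\sum_{i,j}t_{ij}^m$. For $M_m=\sum_{j\ne i}|t_{ij}|^m$, the second product gives
$$M_{2n-3}=O(q^2),\qquad M_{2n-1}=O(1),\qquad M_{2n+1}\le M_{2n}=O(1/q).\tag{8}$$

**Part (c).** Fix $i$ and a unit vector $y\perp w_i$ in $\mathbb R^d$. For $1\le h\le n$, let $x_h$ be the sum of $\langle y,w_j\rangle^2$ over the vertices $j$ at distance $h$ from $i$. Contracting the vanishing tensors of part (b) with $w_i^{\otimes m}\otimes y\otimes y$ gives
$$\sum_{h=1}^nt_h^mx_h=0,\qquad m=1,3,\dots,2n-3 .$$
The numbers $t_h^2$ are distinct and nonzero, so this Vandermonde system has rank $n-1$. By part (b), the vector with entries $k_h(1-t_h^2)$ also solves it. Those entries sum to $N-\alpha=\alpha(d-1)$, whereas $\sum_hx_h=\alpha$. Hence
$$x_h=\frac{k_h(1-t_h^2)}{d-1}.$$
Splitting $\xi$ into its components along and orthogonal to $w_i$ now yields
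$$\sum_{j\ne i}|t_{ij}|^m\langle\xi,w_j\rangle^2\le2\langle\xi,w_i\rangle^2M_{m+2}+\frac{2\|\xi\|^2M_m}{d-1}.$$
All three bounds follow from (8) and $d\ge q^3/2$.

**Part (d).** The subspace in question is the sum of the eigenspaces of $\lambda_1,\dots,\lambda_{n-1}$. On it, $D_1$ has operator norm at most $2q^{2n-3}$. The identity
$$(1+q^2)D_2=D_1^2-(q-1)D_1-q[n]I$$
shows that $D_2$ has operator norm $O(q^{4n-6})$ there. For $h\ge3$, the operator norm of $D_h$ is at most $k_h$. Therefore $G^{\circ(2n-2)}-I=\sum_{h\ge1}q^{-h(2n-2)}D_h$ has operator norm at most
$$2q^{-1}+O(q^{-2})+2\sum_{h\ge3}q^{2h-h^2}=O(1/q)$$
on this subspace. ∎

Different copies of the code are orthogonal. So (b) and (c) hold for the union of $\ell$ copies, with the same constants and any $\xi\in\mathbb R^r$, and (d) holds copy by copy.

### B.2 Rigidity (Lemma 5)

Write $I-\Pi_W=\Pi_0+\Pi_1$. Here $\Pi_0$ projects onto the vectors that are constant on each copy, and $\Pi_1$ projects onto the sum of the subspaces in Lemma 4(d).

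**The constant part.** Let $E_b$ be the projector onto the span of copy $b$. The matrices $E_b/\sqrt d$ are orthonormal. We have
$$\dot T_2=\sum_j\big(p_j\otimes w_j\otimes w_j+w_j\otimes(y_j\otimes w_j+w_j\otimes y_j)\big).$$
Since $y_j\perp w_j$, contracting the last two indices with $E_b/\sqrt d$ gives $d^{-1/2}\sum_{j\in b}p_j$. By Bessel's inequality,
$$\|\Pi_0P\|^2=\frac1N\sum_b\Big\|\sum_{j\in b}p_j\Big\|^2\le\frac dN\|\dot T_2\|^2\le\|\dot T_2\|^2.$$

**The remaining part.** Let $m=2n-2$ and $G=WW^T$. Let $\Xi=\Pi_1P$ have rows $\xi_i$, and put $S=\sum_i\xi_i\otimes w_i^{\otimes m}$. Lemma 4(d) gives $\|S\|^2=\langle\Xi,G^{\circ m}\Xi\rangle\le2\|\Xi\|^2$. Moreover,
$$\langle S,\dot T_m\rangle=\langle\Xi,G^{\circ m}P\rangle+m\sum_{i\ne j}t_{ij}^{2n-3}\langle\xi_i,w_j\rangle\langle y_j,w_i\rangle .$$
The first term equals $\langle\Xi,G^{\circ m}\Xi\rangle\ge\frac12\|\Xi\|^2$. By Cauchy–Schwarz and Lemma 4(c), the second is at most
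$$m\Big(\sum_{i\ne j}|t_{ij}|^{2n-3}\langle\xi_i,w_j\rangle^2\Big)^{1/2}\Big(\sum_{i\ne j}|t_{ij}|^{2n-3}\langle y_j,w_i\rangle^2\Big)^{1/2}\le\frac{Cn}{\sqrt q}\|\Xi\|\|Y\|$$
in absolute value. Hence $\|\Xi\|\le C\|\dot T_m\|+Cnq^{-1/2}\|Y\|$. Combining the two parts proves the lemma. ∎

### B.3 Second variation (Lemma 6)

Along the curve (5), subscripts $1$ and $2$ on $\Phi$, $\Psi$ and $X$ denote the coefficients of $\eta$ and $\eta^2$. Thus
$$\Phi_1=\Psi_1-2\langle R,X_1\rangle,\qquad \Phi_2=\|X_1\|^2+\Psi_2-2\langle R,X_2\rangle .$$
Split $X=X^{\rm code}+X^{\rm pair}$. A term of (3) that couples a code neuron to a paired neuron is $O(\eta)\,\psi(O(\eta))=O(\eta^3)$. So $\Psi=\Psi^{\rm code}+\Psi^{\rm pair}$ through second order.

**Step 1: Stationarity.** The function $\Psi^{\rm pair}$ is nonnegative and vanishes at $\eta=0$, so $\Psi^{\rm pair}_1=0$. All paired weights lie in $H^\perp$, so $\Pi_HX_1^{\rm pair}\Pi_H=0$. The pairs therefore do not contribute to $\Phi_1$.

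For the code, $X_1^{\rm code}=\nu(P^TW+W^TY)$. In both cases this gives $\langle R,X_1^{\rm code}\rangle=\varepsilon\nu\langle P,W\rangle$. By Lemma 4(a) and $y_i\perp w_i$,
$$\Psi_1^{\rm code}=2\nu^2\sum_i\Big(\Big\langle p_i,\sum_j\psi(t_{ij})w_j\Big\rangle+\Big\langle y_i,\sum_{j\ne i}t_{ij}\psi'(t_{ij})w_j\Big\rangle\Big)=2\nu^2s\langle P,W\rangle .$$
Since $\varepsilon=\nu s$, we obtain $\Phi_1=0$.

**Step 2: The even part of the code.** Put $\mathcal E=\|Y\|^2+\|Z\|^2$. We split $\nu^{-2}\Psi_2^{\rm code}$ into three contributions.

For $m\le2n-2$, the tensors in (3) vanish at $\eta=0$ by Lemma 4(b). These degrees contribute $\sum_{m\le2n-2}a_m\|\dot T_m\|^2$.

For $m\ge2n$, the terms with $i=j$ sum to $s_0\sum_i\|w_i(\eta)+\eta z_i\|^2$. They contribute $s_0(\|Z\|^2+2\langle Z,Y\rangle)$.

For the terms with $m\ge2n$ and $i\ne j$, let $\chi(t)=\sum_{m\ge2n}a_mt^m$. Since $m^2a_m=O(1)$, we have $|\chi^{(l)}(t)|\le C|t|^{2n-l}$ for $l=0,1,2$ and $|t|\le1/2$. Fix $i\ne j$, put $t=t_{ij}$, and expand
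$$\langle w_i(\eta),w_j(\eta)\rangle=t+\eta t'+\eta^2t''+\cdots,\qquad \nu^{-2}\langle u_i(\eta),u_j(\eta)\rangle=t+\eta b'+\eta^2b''+\cdots.$$
Here
$$t'=\langle y_i,w_j\rangle+\langle y_j,w_i\rangle,\qquad b'=\langle p_i,w_j\rangle+\langle p_j,w_i\rangle,$$
and $|t''|+|b''|\le C(\|y_i\|^2+\|y_j\|^2+\|p_i\|^2+\|p_j\|^2)$. The contribution of $(i,j)$ is
$$b''\chi(t)+(b't'+tt'')\chi'(t)+\tfrac12t\,(t')^2\chi''(t).$$
Its absolute value is at most
$$C|t|^{2n}(|t''|+|b''|)+C|t|^{2n-1}\big((t')^2+(b')^2\big).$$
By Lemma 4(b) and (c), the sum over $i\ne j$ is $O(\mathcal E/q)$. Using (4), we conclude that
$$\nu^{-2}\Psi_2^{\rm code}=\sum_{m\le2n-2}a_m\|\dot T_m\|^2+s\|Z\|^2+2s\langle Z,Y\rangle+O(\mathcal E/q).\tag{9}$$

**Step 3: The residual.** Write $Y_H=Y\Pi_H$ and $Y_\perp=Y-Y_H$, and similarly for $Z$ and $P$. Let $\iota=1$ in Case (I) and $\iota=0$ in Case (II). The trace of $X_2^{\rm code}$ is $\nu\langle Z,Y\rangle$, and its trace over $H^\perp$ is $\nu\langle P_\perp,Y_\perp\rangle$. Hence
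$$2\nu^{-2}\langle R,X_2^{\rm code}\rangle=2s\langle Z,Y\rangle-2\iota s\langle P_\perp,Y_\perp\rangle .$$
The first term cancels the indefinite term in (9). For the second, note that
$$\|Z_\perp\|^2+2\langle P_\perp,Y_\perp\rangle=\|P_\perp\|^2+\|Y_\perp\|^2\ge\tfrac13\big(\|Z_\perp\|^2+\|Y_\perp\|^2\big).$$
Set $Q=\nu^{-2}(\Psi_2^{\rm code}-2\langle R,X_2^{\rm code}\rangle)$. Lemma 5, together with (4) and $a_{2n-2}\asymp n^{-5/2}$, gives
$$Q\ge cn^{-5/2}\big(\|Z\|^2+\iota\|Y_\perp\|^2+\|(I-\Pi_W)P\|^2\big)-C\mathcal E/q.\tag{10}$$

**Step 4: Linear deformations.** Now restrict to $\mathcal S$. Since $W^TY_H$ is symmetric,
$$\Pi_HX_1\Pi_H=\nu\,(2W^TY_H+Z_H^TW).$$
For any matrix $B$ with $\ell N$ rows, $\|\Pi_WB\|=\|W^TB\|/\sqrt\alpha$. It follows that
$$\|\Pi_WY_H\|\le\|X_1\|/\nu+\|Z\|.$$
In Case (II) we also have $X_1\Pi_{H^\perp}=\nu W^TY_\perp$, so $\|\Pi_WY_\perp\|\le\|X_1\|/\nu$. In Case (I), $Y_\perp$ is already controlled by (10).

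Since $\|Y\|\le\|\Pi_WY\|+\|(I-\Pi_W)P\|+\|Z\|$, in both cases
$$\frac{\|X_1\|^2}{2\nu^2}+Q\ge\big(cn^{-5/2}-C/q\big)\mathcal E\ge\tfrac c2\,n^{-5/2}\mathcal E,\tag{11}$$
provided $q\ge C_0n^3$ with $C_0$ large.

**Step 5: The pairs.** On $\mathcal S$ we have $\omega_j=0$, and direct expansion gives
$$X_1^{\rm pair}=2\sum_jf_je_j^T,\qquad \langle R,X_2^{\rm pair}\rangle=2\varepsilon\sum_j\langle g_j,\Pi_H\zeta_j\rangle .$$
The tensor of the pairs with $m=2$ in (3) vanishes at $\eta=0$, and its derivative is
$$\sum_j\big(2g_j\otimes e_j\otimes e_j+e_j\otimes(e_j\otimes\zeta_j+\zeta_j\otimes e_j)\big).$$
Because $\zeta_j\perp e_j$, this has squared norm $\sum_j(4\|g_j\|^2+2\|\zeta_j\|^2)$. Dropping the other nonnegative terms of $\Psi^{\rm pair}$ gives
$$\Psi_2^{\rm pair}-2\langle R,X_2^{\rm pair}\rangle\ge\Big(\frac2\pi-2\varepsilon\Big)\sum_j\big(\|g_j\|^2+\|\zeta_j\|^2\big).$$
Here $\varepsilon=O(1/q)$, so $\varepsilon\le1/4$ for large $C_0$. Combining with (11),
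$$\Phi_2\ge\tfrac12\|X_1\|^2+c\nu^2n^{-5/2}\mathcal E+c\sum_j\big(\|g_j\|^2+\|\zeta_j\|^2\big).$$
If the right side vanishes, then $Y$, $Z$, all $g_j$ and all $\zeta_j$ vanish. Then $X_1=2\sum_jf_je_j^T=0$, so all $f_j$ vanish too. ∎

### B.4 Attraction from small initialization (Lemma 7)

We use the original weights. In them,
$$\mathcal L(\theta)=\tfrac12\|A\|^2-\tfrac12\sum_iv_i^TAw_i+F(\theta),$$
where $F=\frac12\mathbb E\|f\|^2$ is positively homogeneous of degree four. Define the linear map $\mathcal A\theta=(Aw_i,Av_i)_i$, which has operator norm one. Then $\nabla\mathcal L(\theta)=\nabla F(\theta)-\frac12\mathcal A\theta$. The hypotheses give $\mathcal A\theta^\circ=\theta^\circ$ and $\nabla F(\theta^\circ)=\frac12\theta^\circ$.

Choose a ball of radius $\rho$ about $\theta^\circ$ on which (6) holds and both $\nabla F$ and $\nabla\mathcal L$ are $\Lambda$-Lipschitz, with $\Lambda\ge1$. Put $\mu_0=1/\Lambda$, and decrease $\gamma$ so that $\gamma\le1$.

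**Local phase.** Let $\Delta_\tau=\mathcal L(\theta^{(\tau)})-\mathcal L(\theta^\circ)$. If $\theta^{(\tau)}$ is within $\rho/2$ of $\theta^\circ$, the next iterate is within $\rho$, and
$$0\le\Delta_{\tau+1}\le\Delta_\tau-\tfrac\mu2\|\nabla\mathcal L(\theta^{(\tau)})\|^2\le(1-\gamma\mu/2)\Delta_\tau .$$
By this inequality and (6), the step has length at most $4\gamma^{-1/2}(\sqrt{\Delta_\tau}-\sqrt{\Delta_{\tau+1}})$. These bounds telescope. Hence there is $\rho_1\in(0,\rho/2)$, independent of $\mu$, such that a trajectory that comes within $\rho_1$ of $\theta^\circ$ stays within $\rho/2$ and converges at the stated rate. Its limit has value $\mathcal L(\theta^\circ)$ and is a local minimum by (6).

**Growth phase.** Define
$$\beta_0=\sigma,\qquad \beta_{\tau+1}=\beta_\tau\big(1+\tfrac\mu2(1-\beta_\tau^2)\big).$$
Since $\mu\le1$, this sequence is nondecreasing and stays in $(0,1]$. Write $\theta^{(\tau)}=\beta_\tau(\theta^\circ+e_\tau)$. By homogeneity,
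$$\beta_{\tau+1}e_{\tau+1}=\beta_\tau\Big[\big(I+\tfrac\mu2\mathcal A\big)e_\tau-\mu\beta_\tau^2\big(\nabla F(\theta^\circ+e_\tau)-\nabla F(\theta^\circ)\big)\Big].$$
As long as $\|e_\tau\|\le\rho$, it follows that
$$\|e_{\tau+1}\|\le\frac{1+\mu/2+\mu\Lambda\beta_\tau^2}{1+\mu/2-\mu\beta_\tau^2/2}\,\|e_\tau\|\le\big(1+2\mu\Lambda\beta_\tau^2\big)\|e_\tau\|.$$

Fix $\delta\in(0,1)$ with $\delta\|\theta^\circ\|\le\rho_1/2$, and let $T$ be the first time at which $\beta_T\ge1-\delta$. Before time $T$, each step multiplies $\beta_\tau$ by at least $1+\mu\delta/2$. Therefore
$$T\le1+\frac{4\ln(1/\sigma)}{\mu\delta},\qquad \mu\sum_{\tau<T}\beta_\tau^2\le\frac3\delta .$$

Let $\mathcal B$ be the open ball about $\theta^\circ$ of radius $\frac12\rho_1e^{-6\Lambda/\delta}$. If $\theta^{(0)}\in\sigma\mathcal B$, induction gives $\|e_\tau\|<\rho_1/2$ for all $\tau\le T$. Thus $\|\theta^{(T)}-\theta^\circ\|<\rho_1$, and the local phase applies. ∎

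## C Proof of Main Theorems

### C.1 Proof of Theorem 1

Take the candidate of Section 5.3. Its even part is $\Psi=\nu^2\ell Ns=\ell d\,\varepsilon(1-\varepsilon)$, and $\sum_iu_i=0$. Adding $\|R\|^2$ gives the stated losses, and (4) gives the order of $\varepsilon$. It remains to find a manifold of stationary points complementary to $\mathcal S$.

In Case (II), rotate all weights by $\exp(\Omega)$, where $\Omega$ is skew-symmetric and supported on $H$.

In Case (I), first replace $(e_j)$ by any nearby basis $(e_j')$ of $H^\perp$ consisting of unit vectors. Set $w_{\pm j}=\pm e_j'$, and let $\pm2u_{\pm j}$ be the dual basis. Then rotate all weights by $\exp(\Omega)$, where $\Omega$ is skew-symmetric with zero $(H^\perp,H^\perp)$ block. The change of basis leaves $R$ unchanged, keeps the paired weights in $H^\perp$, and keeps $\Psi^{\rm pair}=0$. So Step 1 of Appendix B.3 still applies.

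In both cases all the resulting points are stationary for $\Phi$ and satisfy $\sum_iu_i=0$. Differentiating the parameterization at the candidate gives
$$W^TY\Pi_H=-\alpha\,\Pi_H\Omega\Pi_H,\qquad \omega_j=\Omega e_j+\dot e_j'.$$
Here $\Omega e_j$ ranges freely over $H$, and $\dot e_j'$ ranges freely over $H^\perp\cap e_j^\perp$. The derivative therefore maps the parameters bijectively onto the quantities whose vanishing defines $\mathcal S$: the skew part of $W^TY\Pi_H$ and the vectors $\omega_j$. Hence these points form, locally, a smooth manifold whose tangent space is complementary to $\mathcal S$.

By Lemma 6, the candidate is a stable minimum of $\Phi$. The last term of $2\mathcal L$ in (2) is nonnegative and vanishes on the manifold, so the same holds for $\mathcal L$. Restoring the norms of the hidden weights adds exactly the $k$ rescaling directions. When there are no pairs, the manifold is the symmetry orbit, so the minimum is non-degenerate.

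Finally, give both layers of each code neuron the norm $\sqrt{2\nu}$, and both layers of each paired neuron the norm one. In the original weights this gives $v_i=w_i=Aw_i$. The bound on the cosines is Lemma 4(a). ∎

### C.2 Proof of Corollary 2

For part 1, use Case (I) with $\ell=1$, $r=d$, a prime $q\in[C_0n^3,2C_0n^3]$, and $n\to\infty$. By (1), $n\asymp\log r/\log\log r$ and $k\ge r^{n/2}$.

For part 2, fix $n=2$ and a large $q$, and use Case (I) with $r=\ell d$ and $\ell\to\infty$.

For part 3, fix $n=2$ and an admissible $q$. Use Case (II) with $\ell$ even and $r=\ell N/2$. The condition number is the constant $1/\varepsilon$, and $2\mathcal L\ge\varepsilon\|A\|_F^2$.

For persistence, work in normalized coordinates, where the symmetry orbit is compact. By (6) and invariance, it has a compact tubular neighborhood on which $\mathcal L\ge\mathcal L(\theta^\circ)$, and on whose boundary $\mathcal L\ge\mathcal L(\theta^\circ)+3\delta$ for some $0<\delta<\mathcal L(\theta^\circ)$. Any continuous function within $\delta$ of $\mathcal L$ on this neighborhood attains its minimum over it at an interior point, with positive value.

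This applies to the loss of any sufficiently close target. By the uniform law of large numbers, it almost surely applies to the empirical loss for all large sample sizes. Both losses depend only on the normalized coordinates, and both have minimum zero because $k\ge2r$. ∎

### C.3 Proof of Theorem 3

Put $a=4K/r\ge8$. Let $n\ge2$ be the least integer with $a\le r^{(n-1)^2/(4n)}$. Since $(n-1)^2/(4n)\ge n/16$,
$$n\le18\log K/\log r .$$
Set $x=\max\{a^{1/(n-1)^2},\,C_0n^5\}$.

If $n\ge3$, minimality of $n$ gives $a^{1/(n-1)^2}\ge r^{1/(16n)}$. When the constant $c$ in the upper bound on $K$ is small and $r$ is large, this exceeds $(\log r)^6\ge C_0n^5$. If $n=2$, then $x=O(a)$ and $x\le r^{1/8}$ for large $r$. In either case,
$$x\le r^{1/(4n)},\qquad a\le x^{(n-1)^2}\le Ca .$$

By [16], the interval $[x,x+x^{0.6}]$ contains a prime for all large $x$. Enlarging $C_0$ if necessary, and using $x\ge n^5$, we obtain a prime $q\in[x,(1+n^{-2})x]$. It satisfies $q\ge C_0n^3$, and (1) gives
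$$a\le\alpha\le Ca,\qquad d\le3\sqrt r .$$

Now put
$$\ell=\Big\lfloor\frac{K-2r}{d(\alpha-2)}\Big\rfloor+1 .$$
Since $\alpha-2\ge3K/r$, we have $\ell d\le r/3+d\le r$. Case (I) of Theorem 1 therefore applies, at the width $k=2r+\ell d(\alpha-2)$. This width satisfies
$$K<k\le K+d\alpha\le(1+C/\sqrt r)K .$$
The loss at the minimum is
$$\mathcal L(\theta^\circ)=\frac{(k-2r)\,\varepsilon}{2(\alpha-2)}\ge\frac{c\,(k-2r)}{n^{3/2}\alpha^2}.$$
Substituting $\alpha\le Ck/r$ and $n\le18\log k/\log r$ proves part 1.

If $K=2r$, then $n=2$, $q=O(1)$ and $\ell=1$, so $k-2r=O(1)$. Part 2, both for this minimum and for every minimum in Theorem 1, follows from Lemma 7. ∎
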